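# Exact Regret Limits for High-Dimensional Gaussian Process Bandits under Heavy-Tailed Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider Gaussian process bandits on $[0,1]^d$ when the noise has a bounded $(1+\epsilon)$-th moment, $\epsilon\in(0,1]$, and its law may depend on the query point. The kernel is squared-exponential, Matérn, or any other fixed Gaussian scale mixture, with length scale proportional to $\sqrt d$. The horizon is $T=\lceil d^\alpha\rceil$. In this regime the maximum information gain is linear in $T$, so the known upper bounds based on it are vacuous.

We prove a lower bound and show that even its constant is optimal. Suppose that $\alpha>\frac{1+3\epsilon}{2\epsilon}$ and that $\frac{2\epsilon\alpha}{1+\epsilon}$ is not an integer. As $d\to\infty$, the minimax regret per round over the RKHS ball of radius $B$ converges to
$$B\,\mathbb P\Big(N>\frac{2\epsilon\alpha}{1+\epsilon}\Big)^{1/2},$$
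where $N$ is an explicit mixed Poisson variable determined by the kernel. Consequently, at every small fixed accuracy outside a discrete set, the required horizon is the finite-variance horizon raised to the power $\frac{1+\epsilon}{2\epsilon}+o(1)$. We also determine the limit for $\alpha<\max\{2,\frac{1+\epsilon}{2\epsilon}\}$. For finite variance, the two ranges cover every non-integer $\alpha$.

## 1 Introduction

In Bayesian optimization, a learner tries to maximize a function from a limited number of noisy evaluations. The Gaussian process (GP) bandit model assumes that the function has bounded norm in a reproducing kernel Hilbert space (RKHS) and measures performance by cumulative regret (Srinivas et al., 2010). For problems with many variables, a successful practice is to scale the kernel length scale as $\sqrt d$ (Hvarfner et al., 2024).

Chowdhury & Gopalan (2019) extended the model to noise with only a $(1+\epsilon)$-th moment. Anonymous (2027) improved their guarantee to $\widetilde{\mathcal O}\big(T^{\frac1{1+\epsilon}}\gamma_T^{\frac{1+3\epsilon}{2(1+\epsilon)}}\big)$ with the HT-ChainPE algorithm, where $\gamma_T$ is the maximum information gain. That paper also proves lower bounds for the squared-exponential (SE) and Matérn kernels. Its synthetic experiments use these kernels on $[0,1]^d$ with length scale $\sqrt d$ and increasing $d$.

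Neither of its bounds describes this scaling at polynomial horizons. The upper bound is vacuous because $\gamma_T$ is linear in $T$ (Proposition 9). The lower bounds fix $d$ and let $T$ grow. Moreover, their proof gives a sample complexity of order $M_\Delta\Delta^{-(1+\epsilon)/\epsilon}$ for a family of $M_\Delta$ bumps of height $\Delta$. At a fixed accuracy, this charges only a constant factor for heavy tails. We therefore ask:

*What is the smallest achievable regret when the horizon is polynomial in the dimension, and do heavy tails change it?*

Our contributions are as follows.

- We prove a finite-sample lower bound for all Gaussian scale mixtures (Theorem 6). As in earlier heavy-tailed lower bounds, the noise law depends on the query point. The bound shows that heavy tails multiply the exponent of $d$ in the sample complexity by $\frac{1+\epsilon}{2\epsilon}$.
- We construct an algorithm that matches the leading constant as $d\to\infty$, in the ranges of $\alpha$ stated in the abstract (Theorem 5 and Corollary 7).
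- We show that, at the accuracies covered by Corollary 7, a design fixed in advance needs a further factor $d^{1-o(1)}$ in queries (Proposition 8).

**Table 1:** Regret bounds for length scale $\Theta(\sqrt d)$ and $T=\lceil d^\alpha\rceil$. The last row assumes $\alpha>\frac{1+3\epsilon}{2\epsilon}$ and $\frac{2\epsilon\alpha}{1+\epsilon}\notin\mathbb Z$.

| Work | Type | Consequence in this regime |
|---|---|---|
| Anonymous (2027), Theorem 6 | Upper | $\widetilde{\mathcal O}(T^{3/2})$ |
| Anonymous (2027), Theorem 8 | Lower | Requires fixed $d$ |
| Ma & Scarlett (2026) | Lower | Gaussian noise, no dependence on $\epsilon$ |
| This work | Both | $\big(B\,\mathbb P(N>\frac{2\epsilon\alpha}{1+\epsilon})^{1/2}+o(1)\big)T$ |

## 2 Related Work

Lower bounds for the SE and Matérn kernels in fixed dimension go back to Scarlett et al. (2017), and Iwazaki (2026) sharpened the SE bound on spheres. Janz et al. (2026) determined the order of $\gamma_T$ for both kernels in fixed dimension. Ma & Scarlett (2026) proved an effective-dimension lower bound for general kernels under Gaussian noise. For heavy-tailed linear bandits, Tajdini et al. (2025) improved both the upper and the lower bounds on the dimension dependence.

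The closest work concerns polynomial and ridge rewards with light-tailed noise. Lattimore & Hao (2021), Huang et al. (2021), and Rajaraman et al. (2024) showed that a hidden direction entering through a power $m\ge2$ takes roughly $d^m$ samples to find. Huang et al. use a noisy tensor power method for low-rank polynomials, and Rajaraman et al. also exhibit a gain from adaptivity. We borrow the hidden-direction construction and the power method. Our upper bound must additionally handle tensors of arbitrary rank, infinitely many degrees, the cube constraint, and heavy tails.

Three other ideas come from earlier work. Rare spikes are used in the lower bounds of Bubeck et al. (2013). Hiding small correlations between nearly orthogonal actions is familiar from misspecified linear bandits (Lattimore et al., 2020). Our partition of the coordinates follows the weak regularity method of Frieze & Kannan (1999).

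A staircase indexed by polynomial degree is known for the risk of kernel regression (Ghorbani et al., 2021). We are not aware of an earlier exact limit for minimax bandit regret in this regime, even with Gaussian noise.

## 3 Problem Formulation

We identify $[0,1]^d$ with $Q:=[-d^{-1/2},d^{-1/2}]^d$ through $x\mapsto(2x-\mathbf 1)/\sqrt d$. The vertices of $Q$ are unit vectors. In round $t$, a possibly randomized algorithm chooses $x_t\in Q$ and observes $y_t$. Its regret is $R_T:=\sum_{t=1}^T(\max_Qf-f(x_t))$. We write $\|\cdot\|$ for Euclidean and Frobenius norms, and set
$$p:=1+\epsilon,\qquad q:=\frac{1+\epsilon}{\epsilon}\ge2 .$$

**Assumption 1 (Kernel model).** *For a positive random variable $S$ whose law does not depend on $d$,*
$$k(x,x')=\mathbb E\exp\big(-S\|x-x'\|^2/2\big),\qquad x,x'\in Q,$$
*and $\|f\|_{\mathcal H_k}\le B$.*

For length scale $c\sqrt d$ in the original coordinates, the SE kernel has $S=1/(4c^2)$. The Matérn-$\nu$ kernel has $S=\nu/(4c^2\Gamma_\nu)$, where $\Gamma_\nu$ is a Gamma$(\nu,1)$ variable.

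**Definition 2 (Degree profile).** *Given $S$, let $N_r$ be Poisson with mean $r^2S$. Set $N:=N_1$ and*
$$\sigma_J:=\mathbb P(N>J)^{1/2},\qquad J=0,1,2,\dots$$

The sequence $\sigma_J$ decreases strictly to zero. For $r\le1$, the variable $N_r$ is stochastically smaller than $N$.

**Assumption 3 (Heavy-tailed noise).** *Given the past and $x_t=x$, the observation $y_t$ has a law $P_x$ with mean $f(x)$ and $\int|y-f(x)|^pP_x(dy)\le v$.*

This is the channel class in the lower bounds of Anonymous (2027). It contains i.i.d. additive noise. An *instance* is a pair $(f,P)$ satisfying both assumptions, and $R_T^\star$ is the minimax expected regret over instances. The learner knows $k,B,v,\epsilon$, and $T$. In all limits, $B,v,\epsilon$, and the law of $S$ are fixed.

## 4 Algorithm

The algorithm first partitions the coordinates into a bounded number of blocks, so that the low-degree parts of $f$ depend almost only on block averages. It then solves a finite-armed problem over these averages. Its constants are very large, and its purpose is to show that the lower bound is exact. By rescaling the observations, we take $B=1$ here and in Appendix A.

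### 4.1 Learning a partition

Fix a radius $r\in(0,1]$, a degree $m\ge1$, and an integer $L\ge1$. Put $\kappa:=1/(2L+2)$. The map $\operatorname{clip}_\tau$ projects each coordinate onto $[-\tau,\tau]$.

**Smoothing.** For $a\in Q$, let $\xi$ be a vector of independent signs with mean $\sqrt d\,a$, and define
$$G(a):=\mathbb Ef(r\xi/\sqrt d).$$
One query at $r\xi/\sqrt d$ gives an unbiased observation $\widehat G(a)$. The function $G$ is a multilinear polynomial. Let $G_m$ be its homogeneous part of degree $m$, and let $A$ be the symmetric $m$-linear form with $G_m(a)=2A(a,\dots,a)$.

**Tensor evaluation.** Choose an integer $M$ with $\kappa(M+1-m)\ge m/2+1$. Let $c_0,\dots,c_M$ solve the Vandermonde system
$$\sum_{i=0}^Mc_i(i/M)^j=\mathbf 1\{j=m\},\qquad 0\le j\le M. \tag{1}$$
For $x_1,\dots,x_m\in[-1,1]^d$, use fresh queries to form
$$Y(x_1,\dots,x_m):=\frac{(m\,d^{1/2+\kappa})^m}{2^{m+1}m!}\sum_{s\in\{\pm1\}^m}\sum_{i=0}^Ms_1\cdots s_m\,c_i\,\widehat G\Big(\frac iM\cdot\frac{\sum_js_jx_j}{m\,d^{1/2+\kappa}}\Big). \tag{2}$$
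This estimates $A(x_1,\dots,x_m)$. Set $C_*:=m^m(1+v^{1/p})\sum_i|c_i|$ and $V:=C_*d^{m(1/2+\kappa)}$.

**Gradient estimation.** Let $\mathbf w=(w_2,\dots,w_m)$ satisfy $\|w_j\|_\infty\le\tau\le1$. For $\tau'>0$, put
$$H:=d^{\kappa/\epsilon}(\tau^{m-1}V)^q,\qquad n:=\lceil H/\tau'^2\rceil. \tag{3}$$
Draw independent uniform sign vectors $\xi_1,\dots,\xi_n$ and estimate the vector $A(\cdot,\mathbf w)$ by
$$\mathrm{Grad}(\mathbf w,\tau,\tau'):=\frac1n\sum_{i=1}^n\operatorname{clip}_H\!\big(\tau^{m-1}Y(\xi_i,w_2/\tau,\dots,w_m/\tau)\big)\,\xi_i .$$

**Algorithm 1** Partition learning, with parameters $L,K,\beta$

1. Draw $U_1,\dots,U_L$ independently and uniformly from $[0,\frac12]$. Set $U_0=U_{L+1}=0$ and $\tau_l:=d^{-\kappa(l-U_l)}$.
2. Draw $K$ independent tuples of $m-1$ independent uniform sign vectors. These form level $0$.
3. For $l=1,\dots,L$, consider every ordered choice of parents $\mathbf w_2,\dots,\mathbf w_m$ from level $l-1$, allowing repetition. Using a fresh run for each entry, add to level $l$ the tuple
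$$\big(\operatorname{clip}_{\tau_l}\mathrm{Grad}(\mathbf w_j,\tau_{l-1},\tau_l)\big)_{j=2}^m .$$
4. For every level-$L$ tuple $\mathbf w$, compute $\widehat u:=\mathrm{Grad}(\mathbf w,\tau_L,\tau_{L+1})$.
5. In each vector $\sqrt d\,\widehat u$, set entries of magnitude above $1/\beta$ to zero and round the others to the nearest multiple of $\beta$. Return the coarsest partition of $\{1,\dots,d\}$ on whose blocks all rounded vectors are constant.

For $m=1$, Steps 1–4 are replaced by the single call $\widehat u:=\mathrm{Grad}(\varnothing,1,d^{-1/2})$.

Each level amplifies the signal enough to pay for a more precise estimate at the next level. The random thresholds ensure that clipping acts almost like the deletion of a small set of coordinates. For a partition, let $\Pi$ be the orthogonal projection that averages coordinates within each block. Define
$$\alpha_0:=0,\qquad\alpha_1:=1+q/2,\qquad\alpha_m:=mq/2\quad(m\ge2).$$

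**Lemma 4 (Partition guarantee).** *Under Assumptions 1 and 3, fix $r\in(0,1]$, $m\ge1$, $\eta>0$, and $\alpha'>\alpha_m$. There are parameters $L,K,\beta$, independent of $d$, such that the following holds for all large $d$ and every instance. Algorithm 1 uses at most $d^{\alpha'}$ queries and returns a number of blocks bounded independently of $d$. With probability at least $1-\eta$, the projection of every refinement of its partition satisfies*
$$\sup_{x\in Q}|G_m(x)-G_m(\Pi x)|\le\eta .$$

### 4.2 Optimization over block averages

For $a\in Q$ with $\|a\|\le r\le1$, choose $\theta\in[0,1]$ so that the numbers $b_i^2:=(1-\theta)a_i^2+\theta/d$ sum to $r^2$. Let $X(r,a)$ have independent coordinates with values $\pm b_i$ and means $a_i$. This random point lies in $Q$ and has norm $r$. Pulling the *arm* $(r,a)$ means querying a fresh copy of $X(r,a)$.

**Algorithm 2** Partition, select, and commit, with parameters $J,n_0,\rho$

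1. Run Algorithm 1 for each $r\in\{1/n_0,2/n_0,\dots,1\}$ and each $1\le m\le J$. Let $\Pi$ correspond to the common refinement, or to a single block if $J=0$.
2. For each such $r$, take a minimal $\rho$-net of $\{a\in\Pi Q:\|a\|\le r\}$ and form the corresponding arms.
3. Pull each arm $n=\lceil\sqrt T\rceil$ times and average its observations after clipping at $n^{1/4}$.
4. Pull the arm with the largest average in all remaining rounds.

## 5 Theoretical Results

### 5.1 Cumulative regret upper bound

**Theorem 5 (Upper bound).** *Under Assumptions 1 and 3, let $J\ge0$, $\alpha>\alpha_J$, $T=\lceil d^\alpha\rceil$, and $\eta>0$. With suitable parameters independent of $d$, Algorithm 2 satisfies*
$$\mathbb P\big(R_T\le(B\sigma_J+\eta)T\big)\ge1-\eta$$
*for all sufficiently large $d$ and every instance.*

The proof is in Appendix A.

### 5.2 Cumulative regret lower bounds

**Theorem 6 (Lower bounds).** *Consider the instances defined by Assumptions 1 and 3.*

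*(i) Let $d,T\ge1$, $J\ge0$, $j:=J+1$, and $\theta\in(0,1)$. Every algorithm has an instance on which*
$$\mathbb P\big(R_T\ge(1-\theta)B\sigma_JT\big)\ge1-\frac1\theta\Big(\frac jd\Big)^{j/2}-T\Big(\frac{2B\sigma_J}{v^{1/p}}\Big)^q\Big(\frac{jq}d\Big)^{jq/2}. \tag{4}$$

*(ii) Let $T=\lceil d^\alpha\rceil$ with $\alpha<2$, and let $\eta>0$. For all large $d$, every algorithm has an instance with Gaussian noise on which $\mathbb P(R_T\ge(B\sigma_0-\eta)T)\ge1-\eta$.*

**Corollary 7 (Exact limit).** *Under Assumptions 1 and 3, let $T=\lceil d^\alpha\rceil$. Then*
$$\lim_{d\to\infty}\frac{R_T^\star}T=\begin{cases}B\sigma_0,&0<\alpha<\max\{2,q/2\},\\[2pt] B\sigma_{\lfloor2\alpha/q\rfloor},&\alpha>1+q/2\ \text{ and }\ 2\alpha/q\notin\mathbb Z.\end{cases} \tag{5}$$
*Moreover, fix $J\ge2$ and $\Delta\in(B\sigma_J,B\sigma_{J-1})$. The smallest horizon satisfying $R_T^\star\le\Delta T$ is*
$$d^{\,J\frac{1+\epsilon}{2\epsilon}+o(1)}. \tag{6}$$

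*Proof.* Since $0\le R_T\le2BT$, the probability bounds transfer to expectations. The right side of (4) tends to one uniformly over $T\le\lceil d^\alpha\rceil$ whenever $\alpha<(J+1)q/2$.

For the second case of (5), combine this with Theorem 5 at $J=\lfloor2\alpha/q\rfloor$. For the first, take $J=0$ and also use Theorem 6(ii). For (6), use Theorem 5 at $J$ and (4) at $J-1$. ∎

We do not determine the limit at the jump points or for $\max\{2,q/2\}\le\alpha\le1+q/2$. This interval concerns the cost of learning the linear part of $f$. It is a single point when $\epsilon=1$. When $\epsilon<1$, all limit points on it lie in $[B\sigma_1,B\sigma_0]$.

The channel of Anonymous (2027) cannot give (4) at a fixed resolution. It is then bounded, so Theorem 5 applies to it with $\epsilon=1$. Our channel instead makes its spikes taller and rarer as the mean approaches zero. For $\epsilon=1$, the limit (5) also holds when the noise is restricted to be i.i.d. Gaussian (Appendix B.2).

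**Table 2:** Limiting regret per round for $B=1$ and length scale $\sqrt d$.

| Kernel | $\sigma_0$ | $\sigma_1$ | $\sigma_2$ | $\sigma_3$ |
|---|---|---|---|---|
| SE | 0.470 | 0.163 | 0.046 | 0.012 |
| Matérn-5/2 | 0.545 | 0.276 | 0.151 | 0.092 |
| Matérn-3/2 | 0.588 | 0.355 | 0.242 | 0.183 |

**SE kernel.** At length scale $\sqrt d$, the variable $N$ is Poisson with mean $1/4$. For example, at $\alpha=3.5$ the limit is about $0.012B$ for $\epsilon=1$, $0.046B$ for $\epsilon=0.5$, and $0.470B$ for $\epsilon=0.1$.

**Matérn kernel.** Here $\mathbb P(S>s)\asymp s^{-\nu}$, so Poisson concentration gives $\sigma_J\asymp J^{-\nu/2}$. The exponent of $d$ in (6) is therefore of order $\frac{1+\epsilon}{\epsilon}(B/\Delta)^{2/\nu}$ for small $\Delta$.

### 5.3 Fixed designs and information gain

Each phase of HT-ChainPE samples from a fixed design, and its analysis passes through $\gamma_T$. Both ingredients have limitations in the present regime.

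**Proposition 8 (Fixed designs).** *Under Assumptions 1 and 3, let $J\ge0$ and $T=\lceil d^\alpha\rceil$ with $\alpha<1+(J+1)q/2$. Suppose a procedure chooses all $T$ queries before seeing any observation and then recommends $x_{\rm out}\in Q$. On some instance, $\mathbb E[\max_Qf-f(x_{\rm out})]\ge B\sigma_J-o(1)$.*

**Proposition 9 (Information gain).** *Let $\gamma_T:=\sup_{x_1,\dots,x_T}\frac12\log\det\big(I+[k(x_s,x_t)]_{s,t}\big)$. Under Assumption 1, for every $\alpha>0$ and $T=\lceil d^\alpha\rceil$, we have $\liminf_{d\to\infty}\gamma_T/T>0$.*

Theorem 6 and both propositions are proved in Appendix B.

## 6 Conclusion

For Gaussian scale mixtures with length scale of order $\sqrt d$, the minimax regret per round converges to an explicit staircase, apart from the jump points and one interval that we leave open. Beyond that interval, a $(1+\epsilon)$-th moment assumption with query-dependent noise leaves the heights of the steps unchanged. It moves the step of degree $J\ge2$ from horizon $d^J$ to horizon $d^{J(1+\epsilon)/(2\epsilon)}$.

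## A Proof of the Upper Bound

We first expand $f$ on spheres and compare the expansion with $G$. We then analyze the gradient estimator, prove Lemma 4, and bound the regret. The symbols $o(1)$, $o_P(1)$, and $O_P(1)$ refer to $d\to\infty$ with the algorithm parameters fixed. They are uniform over instances.

Extend $f$ to $\mathbb R^d$ without increasing its RKHS norm (Aronszajn, 1950). Then $|f|\le1$ and $|f(x)-f(x')|\le\omega(\|x-x'\|)$, where $\omega$ is the first of the two moduli
$$\omega(t):=\big(2-2\,\mathbb Ee^{-St^2/2}\big)^{1/2},\qquad\psi(t):=\big(\mathbb E\min\{2,Nt\}^2\big)^{1/2}.$$
Neither depends on $d$, and both tend to zero as $t\to0$.

### A.1 Expansion and smoothing

**Lemma 10 (Expansion on a sphere).** *Fix $r\in(0,1]$. There are polynomials $F_m(a)=\langle\Theta_m,a^{\otimes m}\rangle$ whose sum $F=\sum_{m\ge0}F_m$ satisfies $F(x)=f(rx)$ for $\|x\|=1$, and the following hold.*

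*(a) $\sum_m\|\Theta_m\|\le1$ and $\sum_{m>J}\|\Theta_m\|\le\sigma_J$.*

*(b) $|F(a)-F(a')|\le\psi(\|a-a'\|)$ on the unit ball.*

*(c) If a random unit vector $X$ has independent coordinates bounded in magnitude by $\lambda$, then $|\mathbb EF(X)-F(\mathbb EX)|\le\psi(2\lambda)$.*

*Proof.* For unit vectors, $k(rx,rx')=\sum_m\mathbb P(N_r=m)\langle x,x'\rangle^m$. The corresponding feature representation gives tensors with $\sum_m\|\Theta_m\|^2/\mathbb P(N_r=m)\le1$. For every nonnegative nondecreasing sequence $(b_m)$, Cauchy–Schwarz yields
$$\sum_mb_m\|\Theta_m\|\le(\mathbb Eb_{N_r}^2)^{1/2}\le(\mathbb Eb_N^2)^{1/2}. \tag{7}$$
This proves (a). It also proves (b), because $\|a^{\otimes m}-a'^{\otimes m}\|\le\min\{2,m\|a-a'\|\}$.

For (c), the tensors $\mathbb E[X^{\otimes m}]$ and $(\mathbb EX)^{\otimes m}$ agree at entries with distinct indices. If $\|x\|\le1$ and $\|x\|_\infty\le\lambda$, the remaining entries of $x^{\otimes m}$ have squared sum at most $\binom m2\lambda^2$. Hence the two tensors differ by at most $\min\{2,2m\lambda\}$ in norm. Apply (7). ∎

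**Lemma 11 (Smoothed polynomial).** *Fix $r$ and $m\ge1$. Then $\|A\|\le1$ for large $d$, and $\sup_Q|G_m-F_m|=o(1)$. The estimator (2) satisfies*
$$|\mathbb EY-A(x_1,\dots,x_m)|\le C_*/d,\qquad\mathbb E|Y|^p\le V^p. \tag{8}$$

*Proof.* **Fourier coefficients.** Write $f(r\xi/\sqrt d)=\sum_Ig_I\xi^I$ for sign vectors $\xi$, where $\xi^I=\prod_{i\in I}\xi_i$. The kernel on these points is invariant under simultaneous sign changes and permutations. It therefore equals $\sum_I\lambda_{|I|}\xi^I\xi'^I$, with $\lambda_j\ge0$ and $\sum_j\binom dj\lambda_j=1$.

It follows that $g_I=\lambda_{|I|}^{1/2}g_I'$ with $\sum_Ig_I'^2\le1$. Thus
$$\sum_I|g_I|\le1,\qquad\sum_{|I|=m}g_I^2\le\binom dm^{-1}.$$
Since $G(a)=\sum_Ig_I(\sqrt d\,a)^I$, we obtain $\sum_j|G_j(a)|\le1$ on $Q$. We also obtain $\|A\|^2\le d^m/\big(4\,m!\binom dm\big)$, and this bound tends to $1/4$.

**Coefficient extraction.** For an absolutely summable power series $\varphi(t)=\sum_j\varphi_jt^j$ and $0<t\le1$, equation (1) gives
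$$\Big|t^{-m}\sum_ic_i\varphi(ti/M)-\varphi_m\Big|\le t^{M+1-m}\sum_i|c_i|\sum_j|\varphi_j|. \tag{9}$$
Lemma 10(c) shows that $\sup_Q|G-F|\le\psi(2/\sqrt d)$. Applying (9) to $\varphi(t)=(G-F)(ta)$ therefore gives
$$\sup_Q|G_m-F_m|\le\big(t^{-m}\psi(2/\sqrt d)+2t\big)\sum_i|c_i|.$$
Let $d\to\infty$ and then $t\to0$.

**Tensor evaluation.** Polarization gives
$$2A(x_1,\dots,x_m)=\frac1{2^mm!}\sum_ss_1\cdots s_m\,G_m\Big(\sum_js_jx_j\Big).$$
Apply (9) to $\varphi(t)=G(ta)$, with $a=\sum_js_jx_j/(m\sqrt d)\in Q$ and $t=d^{-\kappa}$. The bias is at most $C_*d^{m/2-\kappa(M+1-m)}\le C_*/d$. Each observation has $L^p$ norm at most $1+v^{1/p}$, so Minkowski's inequality gives the moment bound. ∎

### A.2 Robust gradient estimation

**Lemma 12.** *Let $\tau'\le d^{-\kappa/2}$. Conditionally on its inputs, $\mathrm{Grad}(\mathbf w,\tau,\tau')=A(\cdot,\mathbf w)+e+\zeta$, where $e$ is deterministic and*
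$$\|e\|\le d^{-\kappa}+C_*/d,\qquad\mathbb E\zeta\zeta^\top\preceq d^{-\kappa}\tau'^2I,\qquad\mathbb P(\|\zeta\|_\infty>\tau'/2)=o(1).$$

*Proof.* Let $Z\xi$ be one summand of the estimator. By (3) and (8), clipping changes the conditional mean by at most $(\tau^{m-1}V)^pH^{-\epsilon}=d^{-\kappa}$. Hence
$$\big|\mathbb E[Z\mid\xi]-A(\xi,\mathbf w)\big|\le d^{-\kappa}+C_*/d,\qquad\mathbb E[Z^2\mid\xi]\le(\tau^{m-1}V)^pH^{1-\epsilon}=d^{-\kappa}H.$$
Let $e$ be the bias of the estimator and $\zeta$ its centered part. The coordinates of $\xi$ are orthonormal random variables, so Bessel's inequality gives the bound on $\|e\|$. Also,
$$\mathbb E\zeta\zeta^\top\preceq n^{-1}\mathbb E[Z^2\xi\xi^\top]\preceq d^{-\kappa}\tau'^2I.$$
Each coordinate of $\zeta$ is a sum of independent centered terms bounded by $2H/n\le2\tau'^2$. Bernstein's inequality and a union bound give
$$\mathbb P(\|\zeta\|_\infty>\tau'/2)\le2d\exp\Big(-\frac1{8(d^{-\kappa}+\tau'/3)}\Big)=o(1).\qquad∎$$

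### A.3 Proof of Lemma 4

**Proof outline.** We compare Algorithm 1 with a noiseless iteration in which clipping is replaced by coordinate deletion. We show that the two iterations stay close, and that the noiseless one detects every direction on which $A$ depends substantially. Assume $m\ge2$ until the last step.

**Query count.** The thresholds satisfy $\tau_0=1$, $\tau_{L+1}=d^{-1/2}$, and $d^{\kappa/2}\le\tau_l/\tau_{l+1}\le d^{3\kappa/2}$. Since $(m-1)q\ge2$, each call to Grad has
$$n\le1+d^{\kappa/\epsilon}V^q(\tau_l/\tau_{l+1})^2=O\big(d^{\,mq/2+\kappa(mq+3+1/\epsilon)}\big).$$
The number of calls and the number of queries per evaluation of $Y$ do not depend on $d$. Choose $L$ so that this exponent is below $\alpha'$.

**Noiseless iteration.** For a level-$0$ tuple, set $u(\mathbf w):=A(\cdot,\mathbf w)$. With $\mathbf e_i$ the standard basis vectors, define nonnegative vectors $\iota$ and $h$ by
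$$\iota_i^2:=\|A(\mathbf e_i,\cdot,\dots,\cdot)\|^2+\sum_{\mathbf w\text{ at level }0}u(\mathbf w)_i^2,\qquad h:=\max\{1,\|\iota\|\}^{m^L}\iota .$$
We have $\mathbb E\|\iota\|^2\le K+1$, so $\|h\|=O_P(1)$. The vector $h$ is independent of the thresholds.

Let $D_0:=I$. For $1\le l\le L$, let $D_l$ be the projection onto the coordinates with $h_i\le\tau_l/2$. The ranges of these projections decrease with $l$. For a level-$l$ tuple with parents $\mathbf w_2,\dots,\mathbf w_m$, set
$$u(\mathbf w):=A\big(\cdot,D_lu(\mathbf w_2),\dots,D_lu(\mathbf w_m)\big).$$
Induction gives $\|u(\mathbf w)\|\le\max\{1,\|\iota\|\}^{(m-1)^l}$. By Cauchy–Schwarz, $|u(\mathbf w)_i|\le h_i$ at every level.

Let $n_l$ be the number of coordinates deleted by $D_l$. The variable $\log\tau_l$ is uniform on an interval of length $\frac\kappa2\log d$. Therefore
$$\mathbb E[\tau_l^2n_l\mid h]\le\sum_i\frac2{\kappa\log d}\int_0^{2h_i}\tau\,d\tau=\frac{4\|h\|^2}{\kappa\log d},$$
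and hence
$$\tau_l^2n_l=o_P(1). \tag{10}$$

**Comparison of the iterations.** We claim that every tuple satisfies
$$\|A(\cdot,\mathbf w)-u(\mathbf w)\|=o_P(1). \tag{11}$$
The difference is zero at level $0$. Assume (11) at level $l-1$. Take a level-$l$ tuple $\mathbf w=(w_2,\dots,w_m)$ and write $u_j:=u(\mathbf w_j)$ for its parents. Clipping is 1-Lipschitz, so Lemma 12 gives
$$\|w_j-\operatorname{clip}_{\tau_l}(u_j+\zeta_j)\|=o_P(1).$$
With probability $1-o(1)$, we have $\|\zeta_j\|_\infty\le\tau_l/2$. On this event, $\operatorname{clip}_{\tau_l}(u_j+\zeta_j)-\zeta_j$ agrees with $u_j$ on the retained coordinates. Its magnitude is at most $3\tau_l/2$ on each deleted coordinate. By (10), the vector $s_j:=w_j-\zeta_j$ satisfies $\|s_j-D_lu_j\|=o_P(1)$.

Expand $A(\cdot,s_2+\zeta_2,\dots,s_m+\zeta_m)$. The term containing no $\zeta_j$ is $u(\mathbf w)+o_P(1)$. Consider a term containing $\zeta_j$ exactly for $j$ in a nonempty set $\mathcal I$. Condition on the thresholds, the earlier levels, and the runs for slots outside $\mathcal I$. The vectors $\zeta_j$, $j\in\mathcal I$, remain independent. By Lemma 12, the conditional mean squared norm of this term is at most
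$$(d^{-\kappa}\tau_l^2)^{|\mathcal I|}\prod_{j\notin\mathcal I}\|s_j\|^2=o_P(1).$$
This proves (11).

In Step 4, Lemma 12 gives $\mathbb E\|\zeta\|^2\le d^{1-\kappa}\tau_{L+1}^2=d^{-\kappa}$. Thus every output vector satisfies
$$\|\widehat u-u(\mathbf w)\|=o_P(1),\qquad\|\widehat u\|=O_P(1). \tag{12}$$

**Detection of relevant directions.** Let $\mathcal B_l$ be the unit ball in the range of $D_l$. Let $\Sigma_l$ be the average of $u(\mathbf w)u(\mathbf w)^\top$ over level $l$. Fix $\eta_0>0$, put $C_0:=1$, and define
$$\eta_{l+1}:=2m\eta_l,\qquad C_{l+1}:=(C_l/\eta_l)^{m-1}.$$
We show that, with probability at least $1-3^{m-1}/(K\eta_0^4)$, every $l\le L$ satisfies
$$|A(y,y_2,\dots,y_m)|\le\eta_l+C_l\sqrt{y^\top\Sigma_ly}\qquad\text{for all }y,y_2,\dots,y_m\in\mathcal B_l. \tag{13}$$

At level $0$, we have $y^\top(\mathbb E\Sigma_0)y=\|A(y,\cdot,\dots,\cdot)\|^2$. For Hilbert-space vectors $z_i$ and independent uniform signs $s_i$, expansion gives $\mathbb E\|\sum_is_iz_i\|^4\le3(\sum_i\|z_i\|^2)^2$. Applying this to one slot at a time yields $\mathbb E\|u(\mathbf w)\|^4\le3^{m-1}$. Hence $\mathbb E\|\Sigma_0-\mathbb E\Sigma_0\|^2\le3^{m-1}/K$. With the stated probability, this deviation is at most $\eta_0^2$, which implies (13) for $l=0$.

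The induction is deterministic. Set $\bar\Sigma:=D_{l+1}\Sigma_lD_{l+1}$ and $\vartheta:=\eta_l/C_l$. Let $W$ project onto the eigenspaces of $\bar\Sigma$ with eigenvalues at least $\vartheta^2$. For $y_j\in\mathcal B_{l+1}$, both $Wy_j$ and $y_j':=y_j-Wy_j$ lie in $\mathcal B_{l+1}\subseteq\mathcal B_l$, and $y_j'^\top\Sigma_ly_j'\le\vartheta^2$.

Replace $y_j$ by $Wy_j$ one slot at a time. Symmetry of $A$ and (13) give
$$|A(y,y_2,\dots,y_m)|\le2(m-1)\eta_l+|A(y,Wy_2,\dots,Wy_m)|.$$
Write $A_y:=A(y,\cdot,\dots,\cdot)$. Level $l+1$ uses all ordered choices of parents, and $\bar\Sigma\succeq\vartheta^2W$. Therefore
$$y^\top\Sigma_{l+1}y=\langle A_y,\bar\Sigma^{\otimes(m-1)}A_y\rangle\ge\vartheta^{2(m-1)}\|W^{\otimes(m-1)}A_y\|^2 .$$
The last two displays prove (13) at level $l+1$.

**Passage to the cube.** For $y\in Q$, equation (10) gives $\|y-D_Ly\|^2\le n_L/d\le\tau_L^2n_L=o_P(1)$. Apply (13) to the projected vectors and use (12). On the event above, uniformly over $y,y_2,\dots,y_m\in Q$,
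$$|A(y,y_2,\dots,y_m)|\le\eta_L+C_L\max_{\widehat u}|\langle\widehat u,y\rangle|+o_P(1). \tag{14}$$

Let $\sqrt d\,\widetilde u$ be the rounded version of $\sqrt d\,\widehat u$. An entry set to zero satisfies $|\widehat u_i|\le\beta\sqrt d\,\widehat u_i^2$. Consequently,
$$\|\widehat u-\widetilde u\|_1/\sqrt d\le\beta(1+\|\widehat u\|^2).$$
Take $x\in Q$ and any refinement of the partition. Then $y:=(x-\Pi x)/2$ lies in $Q$ and is orthogonal to every $\widetilde u$. Telescoping and (14) yield
$$|G_m(x)-G_m(\Pi x)|\le4m\Big(\eta_L+C_L\beta\big(1+\max_{\widehat u}\|\widehat u\|^2\big)+o_P(1)\Big).$$

Choose $\eta_0$ so that $4m\eta_L\le\eta/3$, and then $K$ so that (13) fails with probability at most $\eta/3$. By (12), we can next choose $\beta$ so that the second term contributes at most $\eta/3$ with probability at least $1-\eta/3$. Taking $d$ large handles the last term. Each rounded vector takes at most $2\beta^{-2}+3$ values, so the number of blocks is bounded.

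**Degree one.** For $m=1$, the single call uses $O(d^{1+q/2+\kappa(q+1/\epsilon)})$ queries, which is below $d^{\alpha'}$ for large $L$ and $d$. Lemma 12 gives $\|\widehat u-A\|=o_P(1)$. Thus (14) holds with $\eta_L=0$ and $C_L=1$, and the rounding argument applies unchanged. ∎

### A.4 Proof of Theorem 5

**Parameters.** Choose $n_0$ with $\omega(2/n_0)\le\eta/8$, and $\rho$ with $\psi(n_0\rho)\le\eta/8$. Apply Lemma 4 with some $\alpha'\in(\alpha_J,\alpha)$ and tolerance
$$\eta':=\frac{\eta}{8(J+1)n_0^{J+1}}.$$
All calls succeed with probability at least $1-\eta/8$. The range of $\Pi$ has bounded dimension, so the number of arms is bounded. Steps 1–3 use $o(T)$ rounds.

**A good arm exists.** There is a point $x\in Q$ within distance $2/n_0$ of a maximizer whose norm $r$ belongs to the radius grid. To find it, shrink the maximizer to the next grid radius. If the maximizer has norm below $1/n_0$, take any point of $Q$ of norm $1/n_0$ instead. Then $f(x)\ge\max_Qf-\eta/8$.

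Let $F$ be the expansion at radius $r$, so that $f(x)=F(x/r)$. On the success event, Lemmas 4 and 11 and homogeneity give
$$\sum_{m=1}^J|F_m(x/r)-F_m(\Pi x/r)|\le Jn_0^J(\eta'+o(1))\le\eta/8+o(1).$$
The tensor $(\Pi x/r)^{\otimes m}$ is an orthogonal projection of the unit tensor $(x/r)^{\otimes m}$. Their difference therefore has norm at most one, and Lemma 10(a) gives
$$\sum_{m>J}|F_m(x/r)-F_m(\Pi x/r)|\le\sigma_J .$$
Choose a net point $a$ within distance $\rho$ of $\Pi x$. Parts (b) and (c) of Lemma 10 yield
$$\mathbb Ef(X(r,a))\ge F(\Pi x/r)-\psi(n_0\rho)-\psi(2n_0/\sqrt d)\ge\max_Qf-\sigma_J-\tfrac38\eta-o(1).$$

**Regret.** Each average in Step 3 has bias $O(n^{-\epsilon/4})$ and variance at most $n^{-1/2}$. The selected arm is thus within $o_P(1)$ of the best arm. Conditionally on the selection, the values $f(x_t)$ in Step 4 are independent and bounded. Each earlier round costs at most $2$. On the success event, Chebyshev's inequality gives
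$$R_T/T\le\sigma_J+\tfrac38\eta+o_P(1),$$
which proves the theorem. ∎

## B Proof of the Lower Bounds

### B.1 Hard family

Write $\bar x:=x/\|x\|$, with $\bar 0:=0$, and $\pi_m(\lambda):=e^{-\lambda}\lambda^m/m!$. Expanding the exponential gives
$$k(x,x')=\sum_{m\ge0}k_m(x,x'),\qquad k_m(x,x'):=\mathbb E\Big[\sqrt{\pi_m(S\|x\|^2)\,\pi_m(S\|x'\|^2)}\Big]\langle\bar x,\bar x'\rangle^m. \tag{15}$$
Each $k_m$ is positive semidefinite. For a nonempty set $\mathcal I\subseteq\{1,2,\dots\}$ and a vertex $z$ of $Q$, define
$$f_z(x):=\frac B{\mathbb P(N\in\mathcal I)^{1/2}}\sum_{m\in\mathcal I}k_m(z,x).$$
In the direct sum of the feature spaces of the $k_m$, this function is represented by a vector of norm $B$. Hence $\|f_z\|_{\mathcal H_k}\le B$. Also, $f_z(z)=B\,\mathbb P(N\in\mathcal I)^{1/2}$. By Cauchy–Schwarz,
$$f_z(x)=B\sum_{m\in\mathcal I}b_m(x)\langle z,\bar x\rangle^m,\qquad b_m(x)\ge0,\qquad\sum_{m\in\mathcal I}b_m(x)\le\mathbb P(N_{\|x\|}\in\mathcal I)^{1/2}, \tag{16}$$
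where the coefficients do not depend on $z$.

Unless stated otherwise, take $\mathcal I=\{m:m>J\}$ and $j=J+1$. Then
$$f_z(z)=B\sigma_J,\qquad|f_z(x)|\le B\sigma_J|\langle z,\bar x\rangle|^j\quad(x\in Q). \tag{17}$$
We draw $z$ uniformly from the vertices. For fixed $x$, Khintchine's inequality gives
$$\mathbb E|\langle z,\bar x\rangle|^s\le(s/d)^{s/2},\qquad s\ge1. \tag{18}$$
Each bound below is proved on average over $z$, and therefore holds for some fixed vertex.

### B.2 Heavy-tailed observation channel

*Proof of Theorem 6(i).* **Channel.** At a point with mean $\mu$, set
$$\chi(\mu):=\min\big\{1,(2|\mu|v^{-1/p})^q\big\}.$$
Return $\mu/\chi(\mu)$ with probability $\chi(\mu)$, and zero otherwise. If $\chi(\mu)\in\{0,1\}$, the observation equals $\mu$. In the other cases its $L^p$ norm is $|\mu|\chi(\mu)^{-1/q}=v^{1/p}/2$, so its centered $L^p$ norm is at most $v^{1/p}$. Assumption 3 holds.

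**Coupling.** Run the algorithm with every response equal to zero, and call its queries $x_1^0,\dots,x_T^0$. They are independent of $z$. Generate the true run with the same internal randomness, using independent uniform variables to decide whether each round produces a spike. The runs agree until the first spike. By (17) and (18), they differ with probability at most
$$\sum_{t=1}^T\mathbb E\chi(f_z(x_t^0))\le T\Big(\frac{2B\sigma_J}{v^{1/p}}\Big)^q\Big(\frac{jq}d\Big)^{jq/2}.$$

**Regret.** The same two equations and Markov's inequality give
$$\mathbb P\Big(\sum_{t=1}^T|f_z(x_t^0)|>\theta B\sigma_JT\Big)\le\frac1\theta\Big(\frac jd\Big)^{j/2}.$$
Outside these two events, $R_T\ge(1-\theta)B\sigma_JT$. ∎

For $\epsilon=1$, Gaussian noise of variance $v$ gives the same asymptotic conclusion. Use the run on the zero function as the reference. Its average relative entropy with respect to the run on $f_z$ is at most $TB^2(2j/d)^j/(2v)$. This tends to zero for $\alpha<j$, so Pinsker's inequality replaces the coupling.

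### B.3 Subquadratic horizons

*Proof of Theorem 6(ii).* Take $\mathcal I=\{1,\dots,M\}$, with $M$ so large that $f_z(z)\ge B\sigma_0-\eta/2$. Use Gaussian noise of standard deviation $s:=v^{1/p}$, which satisfies Assumption 3.

**Flipping one coordinate.** By (16), changing the sign of $z_i$ changes $f_z(x)$ by at most $2BM|\bar x_i|/\sqrt d$. Let $\mathrm{TV}_i(z)$ be the total variation distance between the two transcript laws. The chain rule for relative entropy and Pinsker's inequality give
$$\sum_i\mathrm{TV}_i(z)^2\le\frac{B^2M^2T}{s^2d}.$$
Let $g_i\in[-1,1]$ be the conditional mean of $\sqrt d\,z_i$ given the transcript and the other coordinates of $z$. Bayes' formula gives $\mathbb E|g_i|=\mathbb E\,\mathrm{TV}_i(z)$. Hence
$$\frac1d\sum_i\mathbb Eg_i^2\le\frac1d\sum_i\mathbb E\,\mathrm{TV}_i(z)\le\frac{BM\sqrt T}{sd}=o(1).$$

**Correlation with the maximizer.** For any query $x=x_t$, expand the square and condition each cross term as above. Since $|\langle z,\bar x\rangle-z_i\bar x_i|\le1$,
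$$\mathbb E\langle z,\bar x\rangle^2\le\frac1d+\sum_i\mathbb E\big[z_i\bar x_i(\langle z,\bar x\rangle-z_i\bar x_i)\big]\le\frac1d+\Big(\frac1d\sum_i\mathbb Eg_i^2\Big)^{1/2}=o(1).$$
Equation (16) gives $|f_z(x)|\le B|\langle z,\bar x\rangle|$. Thus $T^{-1}\sum_t\mathbb E|f_z(x_t)|\to0$, and Markov's inequality completes the proof. ∎

### B.4 Fixed designs

*Proof of Proposition 8.* Use the channel of Appendix B.2 with the constant $2$ in $\chi$ replaced by $4$. Round its output without bias to an adjacent point of the grid $\frac12v^{1/p}\mathbb Z$. The channel and the rounding each contribute at most $v^{1/p}/2$ to the centered $L^p$ norm, so Assumption 3 holds.

Condition on the internal randomness of the procedure, which fixes the design. In grid units, each observation is an integer with expected absolute value $O(1)$. By (17) and (18), it is nonzero with some probability $\varrho=O(d^{-jq/2})$.

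A positive integer variable with mean $\mu$ has entropy at most $\log(e\mu)$. Encoding whether the observation is zero, then its sign and magnitude, bounds its entropy by $O(\varrho\log(e/\varrho))$. Consequently,
$$I(z;y_1,\dots,y_T)=O\big(Td^{-jq/2}\log d\big)=o(d).$$
For fixed $x$, sub-Gaussianity gives $\mathbb E\exp(d\langle z,\bar x\rangle^2/4)\le\sqrt2$. The variational formula for relative entropy therefore yields
$$\frac d4\,\mathbb E\langle z,\bar x_{\rm out}\rangle^2\le I(z;y_1,\dots,y_T)+\log\sqrt2=o(d).$$
By (17), $\mathbb Ef_z(x_{\rm out})=o(1)$, whereas $f_z(z)=B\sigma_J$. ∎

### B.5 Information gain

*Proof of Proposition 9.* For large $d$, Hoeffding's inequality and a union bound give $T$ vertices whose pairwise inner products have magnitude at most $d^{-1/3}$. Fix an integer $m>3\alpha$. The matrix of $m$-th powers of their inner products is within $Td^{-m/3}=o(1)$ of the identity in operator norm.

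By (15), their kernel matrix dominates $\frac12\mathbb P(N=m)I$ for large $d$. Hence
$$\gamma_T\ge\frac T2\log\Big(1+\frac12\mathbb P(N=m)\Big),$$
and $\mathbb P(N=m)>0$. ∎
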